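# THE EVALUATION COMPLEXITY OF FEASIBLE DESCENT IN SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a deterministic method *improving* if every point at which it evaluates the problem functions is feasible and no worse than the preceding one. We determine how many first order evaluations such methods need on smooth convex programs of unrestricted dimension, given bounds on the data and a strictly feasible starting point. The upper and lower bounds agree up to a factor that depends only on the initial feasibility margin. The answer is governed by the norm $\gamma$ of the objective gradient at the solution. If $\gamma=0$, no improving method has a better worst case order than the gradient method. For fixed $\gamma>0$, a new method attains the accelerated order as the prescribed tolerance tends to zero. A similar contrast is proved for superlinear convergence at regular solutions of nonconvex problems, when only a bound on the second derivatives is known in advance.

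**Key words.** constrained optimization, feasible descent, evaluation complexity, acceleration, superlinear convergence

**AMS subject classifications.** 90C25, 90C30, 90C60, 65K05

## 1. Introduction

Consider the problem

$$(\mathrm P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,m\}.$$

With engineering design in mind, Panier and Tits [13] asked for fast methods whose iterates satisfy

$$x_k\in X, \tag{1.1}$$

$$f(x_{k+1})\le f(x_k). \tag{1.2}$$

They obtained superlinear convergence by tilting and bending the step of successive quadratic programming (SQP). Their method also evaluates the functions at trial points, which may violate either condition.

What do (1.1) and (1.2) cost? If trial points are exempt, (1.2) costs nothing, since one can always report the best feasible point found so far. We therefore impose both conditions on *every evaluation*, and call such a method *improving*. This is the relevant requirement when an evaluation means putting a design into operation, as in experimental optimization [5].

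Improving methods can be built from upper models of $f$ and the $g_j$. The moving balls method [1] is the basic example. Rates for it and related methods are given in [3], [4], and a higher order version in [10]. The first order rates in these papers are those of the gradient method. Zhang and Lan [16] attain the accelerated rates for (P), without (1.1) or (1.2). Monotone variants of acceleration, such as [2], discard the uphill points that they evaluate. Safe optimization methods, such as [15], impose (1.1) but not (1.2). Nesterov remarks in [12, §2.2.1] that optimal methods do not rely on (1.2) and that this property can be too expensive. I know of no earlier determination of its cost.

We find that cost for convex problems. Scale the data so that the Lipschitz constants and the distance to a solution $x^*$ are at most one, and fix a feasibility margin at $x_0$. Let $\mu\ge0$ be the strong convexity modulus of $f$, and let $\gamma=|\nabla f(x^*)|$. For $\varepsilon,\mu,\gamma$ below absolute constants, the best deterministic improving method needs, in the worst case over all dimensions, a number of evaluations of exact order

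$$I+D,\qquad I=\int_{\sqrt\varepsilon}^1\frac{ds}{s(s+\sqrt\mu)},\qquad D=\int_{\sqrt\varepsilon}^1\frac{ds}{(s+\gamma)(s^2+\mu)} \tag{1.3}$$

to reach accuracy $\varepsilon$. The term $I$ is the classical complexity of unrestricted methods. The term $D$ is the cost of (1.1) and (1.2). The main special cases are as follows.

| | $\gamma=0$ | $\gamma>0$ |
|---|---|---|
| $\mu=0$ | $1/\varepsilon$ | $1/(\varepsilon+\gamma\sqrt\varepsilon)$ |
| $\mu>0$, $\varepsilon\to0$ | $\mu^{-1}\log(1/\varepsilon)$ | $\mu^{-1/2}\log(1/\varepsilon)$ |

Thus Nesterov's remark is correct for unconstrained problems, while *a binding constraint makes descent faster*. If $\mu$ and $\gamma$ are positive, then $D\le 2\mu^{-1}\log(1+\sqrt\mu/\gamma)$ for every $\varepsilon$.

Here is an informal explanation. To move a distance $d$ into unexplored territory, an improving method must allow for curvature that it has not seen. It must therefore give up an amount of order $d^2$ in objective value, which it can never recover. Covering a distance $r$ in $N$ steps uses up at least $r^2/N$. The current optimality gap is thus a reserve that pays for movement. Features of the problem worth $s^2$ in objective value can be detected at distance $s$ from the boundary, where the gap is about $s(s+\gamma)$. A method that deliberately stays this far inside has a large reserve precisely when $\gamma>0$.

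Our algorithm maintains the reserve by pulling an accelerated iteration toward $x_0$. It uses the constrained proximal step of [16], and shrinking toward an interior point is a familiar device [8]. The difficulty is the size of the pull. Treated as an oracle error in the manner of [6], it would accumulate and destroy acceleration. We show that it does not accumulate in a second, more slowly averaged sequence, which is never evaluated and supplies the final answer.

The algorithm is stated in §2 and analyzed in §3. The matching lower bound is proved in §4. In §5 we return to the nonconvex setting of [13] and to superlinear convergence. Section 6 comments on implementation and on the limits of the results.

## 2. The algorithm

Fix $\beta\in(0,\frac12]$. Take $x_0=0$ and let $B$ be the closed unit ball. In §§2–4 we assume the following.

**H1.** The functions $f,g_j:\mathbb R^n\to\mathbb R$ are convex. Their gradients are 1-Lipschitz and have norm at most 1 on $B$. The function $f$ is $\mu$-strongly convex, with $0\le\mu\le1$.

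**H2.** For all $j$, $g_j(0)\le-\beta$, and (P) has a solution $x^*\in B$.

Any solvable convex program with Lipschitz gradients and a strictly feasible starting point can be scaled to this form for some $\beta$. Let $\mathcal P(\mu,\gamma)$ be the class of these problems, with $n$ and $m$ arbitrary, for which $|\nabla f(x^*)|=\gamma$.

An *evaluation* returns the values and gradients of all the functions at one point. A method chooses each point as a function of the earlier replies. It is *improving on a class* if its evaluation points satisfy (1.1) and (1.2) for every problem in that class.

Write $\varphi[y](x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. If $\varphi$ is convex with $\Lambda$-Lipschitz gradient, then [12, Thm. 2.1.5]

$$\frac{|\nabla\varphi(x)-\nabla\varphi(y)|^2}{2\Lambda}\le\varphi(x)-\varphi[y](x)\le\frac\Lambda2|x-y|^2. \tag{2.1}$$

**ALGORITHM A.**

*Parameters.* $A=10^5/\beta^3$, $M=600A/\beta^2$, $\Lambda=1+2/\beta$, and a sufficiently small $\alpha\in(0,\frac12]$ that depends only on $\beta$.

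*Data.* $\mu$ and $\varepsilon\in(0,\frac14]$.

*Step 0. Initialization.* Set $\sigma_0=\frac12$.

*Step 1. Descent with a margin.* For $i=0,1,\dots$:

(i) Evaluate at $x_i$. If $|\nabla f(x_i)|\ge A\sigma_i$, set $K=i$ and go to Step 2.

(ii) If $40A\sigma_i^2\le\varepsilon$, return $x_i$.

(iii) Let $x_{i+1}$ solve

$$(\mathrm S_1)\quad\begin{cases}\min\ f[x_i](x)+\frac12|x-x_i|^2\\ \text{s.t. } |x|\le1-\sigma_i,\quad g_j[x_i](x)+\frac12|x-x_i|^2\le-\beta\sigma_i\ \ \forall j.\end{cases}$$

(iv) Set $t_i=\frac\beta{30}\max\{\sigma_i^2,\mu\}$ and $\sigma_{i+1}=(1-t_i/4)\sigma_i$.

*Step 2. Transition.* Set $s_0=\beta\sigma_K/2$, $p_0=v_0=x_K$ and $z_0=x_K/(1-s_0)$.

*Step 3. Accelerated descent.* For $k=0,1,\dots$:

(i) Set

$$r_k=\min\{4,\ s_k\sqrt{8M/\mu}\},\qquad \theta_k=\alpha\min\{s_0s_k/r_k^2,\ s_k/r_k\},$$

where $r_k=4$ if $\mu=0$. Evaluate at

$$y_k=(1-\theta_k)p_k+\theta_k(1-s_k)z_k.$$

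(ii) If $2Ms_k^2\le\min\{\varepsilon,s_0s_k\}$, return $(1-Ms_k^2)v_k$.

(iii) Let $z_{k+1}$ solve

$$(\mathrm S_2)\quad\begin{cases}\min\ f[y_k](z)+\frac12\Lambda\theta_k|z-z_k|^2\\ \text{s.t. } z\in B,\quad |z-v_k|\le r_k,\quad g_j[y_k](z)\le0\ \ \forall j.\end{cases}$$

(iv) With $\tau_k=\frac34\theta_k$, set

$$\begin{aligned}p_{k+1}&=(1-\theta_k)p_k+\theta_k(1-s_k)z_{k+1},\\ v_{k+1}&=(1-\tau_k)v_k+\tau_kz_{k+1},\\ s_{k+1}&=(1-\theta_k/4)s_k.\end{aligned}$$

*Remark.* Since $y_0=x_K$, the evaluation points are $x_0,\dots,x_K,y_1,y_2,\dots$. The algorithm does not use $\gamma$.

## 3. Global convergence

Let $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$. By H2 there are Kuhn–Tucker multipliers $\lambda_j$ at $x^*$. Put

$$\chi=\sum_j\lambda_jg_j,\qquad \lambda=\sum_j\lambda_j,\qquad \Gamma=-\langle\nabla f(x^*),x^*\rangle.$$

Convexity gives $-\beta\lambda\ge\chi(0)\ge\chi[x^*](0)=-\Gamma$. Together with H1, this yields

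$$\beta\gamma\le\beta\lambda\le\Gamma\le\gamma\le\min\{1,\lambda\}. \tag{3.1}$$

The Lagrangian $f+\chi$ is minimized at $x^*$, so

$$\Delta(x)+\chi(x)\ge\tfrac\mu2|x-x^*|^2\qquad\forall x. \tag{3.2}$$

The left side is the sum of $f-f[x^*]$ and $\chi-\chi[x^*]$, and it is at most $\Delta(x)$ on $X$. Since $\lambda\le1/\beta$, (2.1) shows that for $x\in X$,

$$|\nabla f(x)-\nabla f(x^*)|^2\le2\Delta(x),\qquad|\nabla\chi(x)-\nabla\chi(x^*)|^2\le2\Delta(x)/\beta. \tag{3.3}$$

We begin with Step 1.

**PROPOSITION 3.1.** *The points $x_i$ satisfy* (1.2) *and*

$$|x_i|\le1-\sigma_i,\qquad g_j(x_i)\le-\beta\sigma_i,\qquad\Delta(x_i)\le8\sigma_i(\gamma+\sigma_i). \tag{3.4}$$

*Whenever Step* 1(ii) *is reached, $\gamma\le4A\sigma_i$. If Step* 2 *is reached, then*

$$\frac\gamma{8A}\le\sigma_K\le\frac{3\gamma}A,\qquad s_0\le\Gamma,\qquad\Delta(x_K)\le\min\Big\{\frac{48\gamma^2}A,\ \frac{512A}{\beta^2}s_0^2\Big\}. \tag{3.5}$$

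*Proof.* Relations (3.4) hold for $i=0$. Assume them for $i$. Then $x_i$ is feasible for $(\mathrm S_1)$. The functions in $(\mathrm S_1)$ majorize $f$ and the $g_j$, so (1.2) and the first two relations hold for $i+1$.

Drop the index from $\sigma_i$ and $t_i$. Let $\bar x=(1-2\sigma)x^*$ and $d=|\bar x-x_i|$. Then $g_j(\bar x)\le-2\beta\sigma$ and $\Delta(\bar x)\le2\sigma(\gamma+\sigma)$. We have $d\le2$, and (3.2) gives

$$\mu d^2\le4\Delta(x_i)+8\sigma^2\le40\sigma(\gamma+\sigma).$$

For either value of the maximum defining $t$, it follows that

$$td^2\le\tfrac43\beta\sigma(\gamma+\sigma)\le2\beta\sigma.$$

Hence $x_i+t(\bar x-x_i)$ is feasible for $(\mathrm S_1)$, and

$$\Delta(x_{i+1})\le(1-t)\Delta(x_i)+t\Delta(\bar x)+\tfrac12t^2d^2\le(1-\tfrac t2)\,8\sigma(\gamma+\sigma).$$

Since $1-t/2\le(1-t/4)^2$, this proves (3.4).

By (3.3) and (3.4),

$$\big||\nabla f(x_i)|-\gamma\big|\le4\sqrt{\sigma_i(\gamma+\sigma_i)}\le\gamma/2+9\sigma_i.$$

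Thus $|\nabla f(x_i)|<A\sigma_i$ implies $\gamma\le4A\sigma_i$, and the opposite inequality implies $\sigma_i\le3\gamma/A$. Also $K\ge1$ and $\sigma_K\ge\sigma_{K-1}/2$. This gives the bounds on $\sigma_K$. The rest of (3.5) follows from (3.1) and $\Delta(x_K)\le16\sigma_K\gamma$. □

Until Theorem 3.6, suppose that Step 2 is reached. In particular $\Gamma>0$. We abbreviate $\varphi[y_k]$ to $\varphi^k$. All points generated in Step 3 lie in $B$. From the definitions and (3.5),

$$r_k\ge4s_k,\qquad\theta_k\le\alpha,\qquad\theta_kr_k\le\alpha s_k,\qquad\theta_kr_k^2\le\alpha s_k\Gamma. \tag{3.6}$$

In one iteration, each of $r_k$ and $s_k/r_k$ is multiplied by a factor in $[1-\theta_k/4,1]$. Therefore

$$1-\theta_k/4\le\theta_{k+1}/\theta_k\le(1-\theta_k/4)^{-1}. \tag{3.7}$$

The next lemma shows that the factors $1-s_k$ cause only a second order error in the sequence $\{v_k\}$, with no accumulation. It is the reason for taking $\tau_k<\theta_k$.

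**LEMMA 3.2.** *Suppose that $z_1,\dots,z_N$ are defined. For every convex $\varphi$ with $\Lambda$-Lipschitz gradient, there are numbers $\Phi_0,\dots,\Phi_N$ such that $\Phi_0\le\varphi(v_0)$, $\Phi_N\ge\varphi(v_N)$, and*

$$\Phi_{k+1}\le(1-\tau_k)\Phi_k+\tau_k\Big(\varphi^k(z_{k+1})+\tfrac12\Lambda\theta_k|z_{k+1}-z_k|^2+3\Lambda s_k^2\Big). \tag{3.8}$$

*Proof.* Let $\ell=\varphi[v_N]$ and $\psi=\varphi-\ell$. By (2.1), $\psi\ge0$ and $|\nabla\psi|^2\le2\Lambda\psi$. Fix $k$, drop it from $\theta_k,s_k,\tau_k$, and put $q=|\nabla\psi(y_k)-\nabla\psi(p_k)|$. We have

$$\psi^k(p_{k+1})=(1-\theta)\psi^k(p_k)+\theta\psi^k(z_{k+1})-\theta s\langle\nabla\psi(y_k),z_{k+1}\rangle.$$

By (2.1), $\psi^k(p_k)\le\psi(p_k)-q^2/(2\Lambda)$. The last term in the display is at most

$$\theta s\sqrt{2\Lambda\psi(p_k)}+\theta sq\le\frac\theta4\psi(p_k)+2\Lambda\theta s^2+\frac{(1-\theta)q^2}{2\Lambda}+\frac{\Lambda\theta^2s^2}{2(1-\theta)}.$$

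Since $|p_{k+1}-y_k|\le\theta|z_{k+1}-z_k|$ and $\theta\le\frac12$, another use of (2.1) gives

$$\psi(p_{k+1})\le(1-\tau)\psi(p_k)+\theta\Big(\psi^k(z_{k+1})+\tfrac12\Lambda\theta|z_{k+1}-z_k|^2+3\Lambda s^2\Big).$$

Multiply by $\frac34$ and add the identity $\ell(v_{k+1})=(1-\tau)\ell(v_k)+\tau\ell(z_{k+1})$. This is (3.8) for

$$\Phi_k=\tfrac34\psi(p_k)+\ell(v_k).$$

The two end conditions follow from $\psi\ge0$, $p_0=v_0$ and $\ell(v_N)=\varphi(v_N)$. □

**PROPOSITION 3.3.** *For every $k$, the point $x^*$ is feasible for $(\mathrm S_2)$, and*

$$\Delta(v_k)\le Ms_k^2,\qquad g_j(v_k)\le\beta Ms_k^2,\qquad|v_k-x^*|\le r_k/2. \tag{3.9}$$

*Proof.* Let $G=\max\{0,g_1,\dots,g_m\}$ and $F=\Delta+2G/\beta$. By (3.1) and (3.2),

$$F(x)\ge G(x)/\beta+\tfrac\mu2|x-x^*|^2.$$

Also $|v_k-x^*|\le2$. Hence the inequality $F(v_k)\le Ms_k^2$ implies (3.9), and with it the feasibility of $x^*$. This inequality holds for $k=0$ by (3.5). Assume it for all $k<N$.

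Put $d_k=|z_k-x^*|$. Then $d_0\le s_0+r_0/2$, and $d_{k+1}\le\frac32r_k$ for $k<N$. Thus $d_k\le2r_k$ for $k\le N$. By (3.6), the numbers $Q_k=\frac38\Lambda\theta_k^2d_k^2$ satisfy $Q_k\le2\Lambda s_k^2$. For $k<N$, strong convexity of the objective of $(\mathrm S_2)$ gives

$$f^k(z_{k+1})+\tfrac12\Lambda\theta_k|z_{k+1}-z_k|^2\le f^*+\tfrac12\Lambda\theta_k(d_k^2-d_{k+1}^2). \tag{3.10}$$

Apply Lemma 3.2 with $\varphi=f$ or $\varphi=f+2g_j/\beta$. In both cases $\varphi^k(z_{k+1})\le f^k(z_{k+1})$. Set $E_k=\Phi_k-f^*+Q_k$. By (3.7), $(\theta_k/\theta_{k+1})^2\ge1-\tau_k$. So (3.8) and (3.10) imply

$$\begin{aligned}E_{k+1}&\le(1-\tau_k)E_k+\tau_k(Q_k+Q_{k+1}+3\Lambda s_k^2)\\&\le(1-\tau_k)E_k+7\Lambda\tau_ks_k^2.\end{aligned}$$

Now $E_0\le\Delta(x_K)+2\Lambda s_0^2\le Ms_0^2$. Since $M\ge21\Lambda$ and $s_{k+1}^2\ge(1-\frac23\tau_k)s_k^2$, we obtain $E_k\le Ms_k^2$ for all $k\le N$. Hence $\varphi(v_N)-f^*\le Ms_N^2$. Taking the maximum over the choices of $\varphi$ gives $F(v_N)\le Ms_N^2$. □

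It remains to verify (1.1) and (1.2) in Step 3. In the next two proofs, the constants in $O(\cdot)$ depend on $\beta$ but not on $\alpha$.

**LEMMA 3.4.** *If $\alpha$ is small enough, then*

$$|p_{k+1}-y_k|+|y_{k+1}-y_k|=O(\theta_kr_k),$$

$$\langle\nabla f(y_k),z_{k+1}-z_k\rangle\le O(\theta_kr_k^2).$$

*Proof.* We have $|(1-s_k)z_{k+1}-x^*|\le2r_k$ and $3(1-\theta_k)r_k+2\theta_kr_k\le3r_{k+1}$. By induction $|p_k-x^*|\le3r_k$, and then also $|y_k-x^*|\le3r_k$. The first claim follows from (3.7) and the identities

$$\begin{aligned}p_{k+1}-y_k&=\theta_k(1-s_k)(z_{k+1}-z_k),\\ y_{k+1}-y_k&=\theta_{k+1}\big((1-s_{k+1})z_{k+1}-y_k\big)+(1-\theta_{k+1})(p_{k+1}-y_k).\end{aligned} \tag{3.11}$$

For the second claim, we find a feasible point of $(\mathrm S_2)$ close to $z_k$. If $k\ge1$, then $|z_k-v_k|\le(1-\tau_{k-1})r_{k-1}\le r_k$. Moreover $g_j^{k-1}(z_k)\le0$, so

$$g_j^k(z_k)\le\tfrac12|y_k-y_{k-1}|^2+|y_k-y_{k-1}|\,|z_k-y_k|=O(\theta_kr_k^2).$$

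If $k=0$, then $|z_0-v_0|\le s_0$ and $g_j^0(z_0)\le-2s_0+s_0<0$. In all cases $g_j^k(z_k)\le\beta b$ for every $j$, with $0\le b=O(\theta_kr_k^2)$.

Let $a=2b/r_k$. By (3.6), $a,b\le1$ when $\alpha$ is small. The point

$$z'=(1-b)\big((1-a)z_k+ax^*\big)$$

lies in $B$ and satisfies $|z'-v_k|\le(1-a/2)r_k+b=r_k$. It also satisfies $g_j^k(z')\le0$, because $g_j^k(x^*)\le0$ and $g_j^k(0)\le-\beta$. Finally, $|z'-z_k|\le5b$. Comparing $z_{k+1}$ with $z'$ in $(\mathrm S_2)$, and using $|\nabla f(y_k)|\le1$, proves the claim. □

**PROPOSITION 3.5.** *If $\alpha$ is small enough, the points $y_k$ satisfy* (1.1) *and* (1.2), *and*

$$g_j(p_k)\le-\beta s_k,\qquad\chi(p_k)\le-\tfrac54s_k\Gamma,\qquad\chi(y_k)\le-\tfrac98s_k\Gamma. \tag{3.12}$$

*Proof.* For $k=0$ we have $y_0=p_0=x_K$, $g_j(x_K)\le-2s_0$ and $\lambda\ge\Gamma$, so (3.12) holds. Assume all the assertions up to index $k$. Write $\theta,s$ for $\theta_k,s_k$, and $\theta',s'$ for their successors.

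The point $y_k$ is feasible and $\Delta(y_k)\le\Delta(x_K)$. By (3.3) and (3.5), the gradients of $f$ and $\chi$ at $y_k$ are within $\beta\gamma/32\le\Gamma/32$ of their values at $x^*$. Since $\varphi^k(0)\le\varphi(x^*)-\langle\nabla\varphi(y_k),x^*\rangle$ for convex $\varphi$, we get

$$f^k(0)\le f^*+\tfrac{33}{32}\Gamma,\qquad\chi^k(0)\le-\tfrac{31}{32}\Gamma. \tag{3.13}$$

By Lemma 3.4 and (3.6), the linearizations at $y_k$ of $f$, $g_j$ and $\chi$ have errors

$$O(\theta^2r_k^2)=O(\alpha\theta s\Gamma) \tag{3.14}$$

at both $p_{k+1}$ and $y_{k+1}$.

*Feasibility.* From $g_j^k(z_{k+1})\le0$ and $g_j^k(0)\le-\beta$,

$$g_j^k(p_{k+1})\le-\beta s=-\beta s'-\beta\theta s/4,\qquad g_j^k(y_{k+1})\le-\beta s'.$$

For small $\alpha$, (3.14) gives $g_j(p_{k+1})\le-\beta s'$ and $g_j(y_{k+1})<0$.

*The reserve.* Similarly, by (3.13),

$$\chi^k(p_{k+1})\le-\tfrac54(1-\theta)s\Gamma-\tfrac{31}{32}\theta s\Gamma=-\tfrac54s'\Gamma-\tfrac1{32}\theta s\Gamma,$$

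and hence $\chi^k(y_{k+1})\le-\frac54(1-\alpha)s'\Gamma$. For small $\alpha$, (3.14) gives the other two relations in (3.12) at index $k+1$.

*Descent.* By (3.2) and (3.12), $f(y_k)\ge f^*+\frac98s\Gamma$. By (3.10), $f^k(z_{k+1})\le f^*+O(\theta r_k^2)$. Using (3.11), Lemma 3.4 and (3.13), we obtain

$$\begin{aligned}f(y_{k+1})-f(y_k)&\le\theta'\big((1-s')f^k(z_{k+1})+s'f^k(0)-f(y_k)\big)+O(\theta^2r_k^2)\\&\le-\tfrac3{32}\theta's\Gamma+O(\alpha\theta s\Gamma).\end{aligned}$$

By (3.7), this is negative for small $\alpha$. □

**THEOREM 3.6.** *Under* H1 *and* H2, *Algorithm* A *is improving. It stops after at most $C_\beta(I+D)$ evaluations, where $C_\beta$ depends only on $\beta$. The returned point $\hat x$ is feasible, is no worse than any evaluated point, and satisfies $\Delta(\hat x)\le\varepsilon$.*

*Proof.* Propositions 3.1 and 3.5 give (1.1) and (1.2). A point returned in Step 1 satisfies $\Delta(x_i)\le8(4A+1)\sigma_i^2\le\varepsilon$. A point returned in Step 3 is feasible by (3.9), H2 and convexity. Furthermore,

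$$\Delta(\hat x)\le2Ms_k^2\le\min\{\varepsilon,s_k\Gamma\}\le\Delta(y_k).$$

To count evaluations, let $w(s)$ be the sum of the two integrands in (1.3). It is a decreasing function. Below, $c$ and $C$ depend only on $\beta$.

In every completed iteration of Step 1 we have $\gamma\le4A\sigma_i$, so $1/(\sigma_it_i)\le Cw(\sigma_i)$. In Step 3 we have $r_k\le Cs_k/(s_k+\sqrt\mu)$ and $s_0\ge c(s_k+\gamma)$, so $1/(s_k\theta_k)\le Cw(s_k)$. Therefore the integral of $w$ over each interval $[\sigma_{i+1},\sigma_i]$ or $[s_{k+1},s_k]$ is at least $c$.

These intervals do not overlap, and the stopping tests keep them within $[c\sqrt\varepsilon,1]$. Finally, $w(us)\le u^{-3}w(s)$ for $0<u\le1$. So the integral over $[c\sqrt\varepsilon,\sqrt\varepsilon]$ is at most $C$ times that over $[\sqrt\varepsilon,2\sqrt\varepsilon]$. The bound follows. □

## 4. A matching lower bound

Let $N(\varepsilon,\mu,\gamma)$ be the least $N$ for which some deterministic method, improving on $\mathcal P(\mu,\gamma)$, always returns a feasible $\hat x$ with $\Delta(\hat x)\le\varepsilon$ after at most $N$ evaluations. The method may know $\gamma$. Its answer need not be an evaluated point and need not satisfy (1.2).

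The first lemma says that exploration has to be paid for in objective value.

**LEMMA 4.1.** *Let $e$ be a unit vector. Suppose that a method is improving on* (P) *and on every problem obtained by adding $\frac18(\langle e,x\rangle-t)_+^2$ to $f$, with $t\ge\langle e,x_0\rangle$. Let $x_k$ be its evaluation points on* (P), *and let $t_k=\max_{i\le k}\langle e,x_i\rangle$. Then, for $k<l$,*

$$(t_l-t_k)^2\le8(l-k)\big(f(x_k)-f^*\big). \tag{4.1}$$

*Proof.* With $t=t_k$, the added term and its gradient vanish at $x_0,\dots,x_k$. The method therefore chooses the same $x_{k+1}$ on the modified problem. Condition (1.2) for that problem reads

$$\tfrac18(t_{k+1}-t_k)^2\le f(x_k)-f(x_{k+1}).$$

Sum these inequalities and apply the Cauchy–Schwarz inequality. □

We now use a resisting oracle in the sense of [11]. Each time the method has spent most of its reserve, the solution is moved in a direction that the method has not explored.

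**PROPOSITION 4.2.** *There are absolute constants $c,c_0>0$ such that $N(\varepsilon,\mu,\gamma)\ge cD$ whenever $0<\varepsilon\le c_0$, $0\le\mu\le c_0$ and $0\le\gamma\le\frac14$.*

*Proof.* Write $x=(h,u)\in\mathbb R\times\mathbb R^{n-1}$, and translate the coordinates so that $x_0=(\frac12,0)$. The only constraint is $-h\le0$. Let $a=C_0\max\{\mu,\varepsilon\}$, with $C_0\ge16$ a large absolute constant, and take $c_0$ so that $a\le1$. Put $Tx=(h,\sqrt a\,u)$.

*The functions.* Fix a smooth function $\psi$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Choose an absolute constant $\delta\in(0,\frac14]$ such that, for every unit vector $e$, the Hessian of $\eta\mapsto\delta\langle e,\eta\rangle\psi(|\eta|)$ has norm at most $\frac12$.

Given unit vectors $e_0,e_1,\dots$ in the plane $h=0$, define

$$\rho_i=\tfrac12\sqrt a\,(\delta/4)^i,\qquad b_0=0,\qquad b_{i+1}=b_i+\delta\rho_ie_i,$$

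$$F_0(\xi)=\tfrac12|\xi|^2,\qquad F_{i+1}(\xi)=F_i(\xi)-\delta\rho_i\langle e_i,\xi-b_i\rangle\,\psi(|\xi-b_i|/\rho_i).$$

Let $U_i$ be the open ball with center $b_i$ and radius $\rho_i$. The ball $U_{i+1}$ lies within distance $\rho_i/2$ of $b_i$. By induction, $F_i$ equals $\frac12|\xi-b_i|^2$ plus a constant on $U_i$. The eigenvalues of its Hessian lie in $[\frac12,\frac32]$ everywhere, and it is even in its first coordinate. Set

$$f_i(x)=\gamma h+\tfrac18F_i(Tx).$$

We check that $f_i$ defines a problem in $\mathcal P(\mu,\gamma)$, even after adding a term from Lemma 4.1 with $e$ in the plane $h=0$.

- The strong convexity modulus is at least $a/16\ge\mu$.
- The gradient is $\frac7{16}$-Lipschitz and has norm $\gamma+\frac1{16}$ at $x_0$. So H1 holds.
- The objective minus $\gamma h$ is even in $h$. Its minimizer therefore lies in the plane $h=0$ and solves the constrained problem, with objective gradient $(\gamma,0)$.
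- In that plane the objective vanishes at $0$ and is positive when $Tx\notin U_0$. So the solution has $|u|\le\frac12$, and H2 holds.

For $f_i$ itself, the solution is $T^{-1}b_i$. Any feasible $x$ with $Tx\notin U_i$ has error at least $\rho_i^2/16$.

*The directions.* Consider a method that succeeds within $N$ evaluations, and take $n\ge N+4$. Let $J$ be the largest index with $\rho_{J+1}>4\sqrt\varepsilon$. For large $C_0$, we have $J\ge1$.

Let $i\le J$, suppose that $e_0,\dots,e_{i-1}$ have been chosen, and run the method on $f_i$. Some evaluation must lie in $T^{-1}U_i$. Otherwise, choose $e_i$ orthogonal to $b_i$ and to the answer $\hat x$. The run on $f_{i+1}$ is then identical, while $T\hat x\notin U_{i+1}$, so the error exceeds $\varepsilon$.

Let $k_i$ be the first index with $Tx_{k_i}\in U_i$. Choose $e_i$ orthogonal to $b_i$ and to $x_0,\dots,x_{k_i}$. The run on $f_{i+1}$ begins with these same points. At the last of them, its optimality gap is at most

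$$\gamma\rho_i+\tfrac3{32}(2\rho_i)^2\le\rho_i(\gamma+\rho_i). \tag{4.2}$$

On the other hand, $Tx\in U_{i+1}$ implies

$$\langle e_i,x\rangle\ge\frac{3\delta\rho_i}{4\sqrt a}. \tag{4.3}$$

For $i<J$ we therefore have $k_{i+1}>k_i$. Lemma 4.1, applied to $f_{i+1}$ and $e_i$, gives

$$k_{i+1}-k_i\ge\frac{9\delta^2}{128}\,\frac{\rho_i}{a(\gamma+\rho_i)}. \tag{4.4}$$

*The sum.* The points $\rho_0>\dots>\rho_{J-1}>\sqrt\varepsilon$ have successive ratios bounded by an absolute constant. For $s\ge\sqrt\varepsilon$ we have $s^2+\mu\ge a/C_0$. Hence the interval with upper endpoint $\rho_i$ contributes to $D$ at most a constant times the right side of (4.4). The remaining interval $[\rho_0,1]$ contributes at most

$$\frac1{\rho_0(\gamma+\rho_0)}=\frac{4\rho_0}{a(\gamma+\rho_0)}.$$

Summing (4.4) gives $N\ge k_J-k_0\ge cD$. □

**THEOREM 4.3.** *There are absolute constants $c,c_0>0$ such that, for $0<\varepsilon\le c_0$, $0\le\mu\le c_0$ and $0\le\gamma\le\frac14$,*

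$$c\,(I+D)\le N(\varepsilon,\mu,\gamma)\le C_\beta\,(I+D).$$

*Proof.* In view of Theorem 3.6 and Proposition 4.2, it suffices to show that $N\ge cI$. We use the classical lower bound (see [11], [7]) in the following form. There are absolute constants $c_1,C_1>0$ with this property. For $0<a\le c_1$ and in sufficiently high dimension, every deterministic method that makes $N$ first order evaluations has error at least

$$c_1a\exp(-C_1\sqrt a\,N)$$

on some $a$-strongly convex $\varphi$ with $\frac12$-Lipschitz gradient and a minimizer of norm at most $\frac14$.

Let $\bar a=\max\{\mu,\varepsilon\}$ and $a=C_0\bar a$, with $C_0$ large and $c_0$ small. With the constraint and starting point used above, the objective $\gamma h+h^2/16+\varphi(u)$ defines a problem in $\mathcal P(\mu,\gamma)$. Thus

$$N\ge c\,\bar a^{-1/2}\big(1+\log(\bar a/\varepsilon)\big).$$

Splitting the integral $I$ at $\sqrt{\bar a}$ shows that the right side is at least $cI$. □

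For $\gamma=0$ the constraint plays no role in Proposition 4.2 and can be deleted. Hence the gradient method has the optimal worst case order among deterministic improving methods for unconstrained smooth convex minimization in unrestricted dimension.

Algorithm A uses $\varepsilon$ to decide when to spend its reserve. When $\mu=0$, some such knowledge is necessary for acceleration.

**COROLLARY 4.4.** *Let $0\le\gamma\le\frac14$. Suppose that a deterministic method is improving on $\mathcal P(0,\gamma)$, and that its evaluation points satisfy $\Delta(x_k)\le\varepsilon_k$ for all $k$ throughout this class. Then*

$$\sum_{j\ge0}(2^j\varepsilon_{2^j})^{1/2}=\infty.$$

*In particular, $\varepsilon_k=O(k^{-1-\eta})$ is impossible for every $\eta>0$.*

*Proof.* Suppose that the series converges. Use the construction of Proposition 4.2 with an arbitrary $a\in(0,1]$ and a sufficiently large dimension. Since $\varepsilon_{2^j}\to0$, the indices $k_0\ge1$ and $k_1$ exist. Apply (4.1) on the part of each block $[2^j,2^{j+1}]$ that lies between them. By (4.2) and (4.3),

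$$\frac{3\delta}8\le\sum_{j\ge0}\Big(8\cdot2^j\min\{\varepsilon_{2^j},\ \rho_0(\gamma+\rho_0)\}\Big)^{1/2}.$$

By dominated convergence the right side tends to zero with $a$, a contradiction. □

## 5. Local rate of convergence

We now drop convexity and allow higher derivatives to be evaluated. Hypotheses H1 and H2 are replaced by the following.

**H3.** The functions $f,g_j$ are of class $C^3$ with 1-Lipschitz gradients, and $x_0$ is strictly feasible. At every feasible point, the gradients of the active constraints are linearly independent.

No bound on third derivatives is given to the method. In this situation a vanishing objective gradient can exclude superlinear convergence.

**THEOREM 5.1.** *Let a deterministic method be improving on all problems satisfying* H3. *Apply it to such a problem with $\|\nabla^2f\|\le\frac14$ everywhere, and suppose that $x_k\to x^*$ with $\nabla f(x^*)=0$. Then*

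$$|x_{k+1}-x^*|^2\ge\tfrac18\big(f(x_k)-f(x^*)\big).$$

*If $\nabla^2f(x^*)$ is positive definite, it follows that $|x_{k+1}-x^*|\ge c|x_k-x^*|$ for some $c>0$ and all large $k$.*

*Proof.* Put $\Delta_k=f(x_k)-f(x^*)\ge0$, and let $d$ be the distance from $x_{k+1}$ to $\{x_0,\dots,x_k\}$.

Suppose that $d>0$, and write $\rho=|x-x_{k+1}|$. The function equal to $d^2/4-\rho^2/2$ for $\rho\le d/2$, and to $(d-\rho)_+^2/2$ otherwise, has a 1-Lipschitz gradient. Scale it, shrink its support slightly, and mollify. This produces a smooth function supported in $\{\rho<d\}$, with value $d^2/6$ at $x_{k+1}$ and Hessian of norm at most $\frac34$.

Adding this function to $f$ preserves H3 and all the earlier replies. By (1.2), $d^2\le6\Delta_k$. This is also true if $d=0$.

For $i\le k$ we have $\Delta_k\le\Delta_i\le|x_i-x^*|^2/8$. Hence $|x_{k+1}-x^*|\ge(\sqrt8-\sqrt6)\sqrt{\Delta_k}$, which proves the claim. □

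With a binding constraint the obstruction disappears. We use the two quadratic programs of [13], but tilt them with the exponent $\frac32$, where [13] uses an exponent above 2. The larger tilt leaves a reserve that pays for the next step.

Following [9], estimate the multipliers at $x\in X$ by minimizing

$$\Big|\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)\Big|^2+\sum_j\lambda_j^2g_j(x)^2.$$

Let $H(x)$ be the corresponding Hessian of the Lagrangian. By H3, it is continuous on $X$ and exact at Kuhn–Tucker points. Consider

$$\mathrm{QP}(b)\quad\begin{cases}\min\ \frac12d^TH(x)d+\langle\nabla f(x),d\rangle\\ \text{s.t. } g_j[x](x+d)\le-b\ \ \forall j.\end{cases}$$

**ALGORITHM B.** At $x=x_k$, let $\sigma_k=-\max_jg_j(x)$.

*Step 1. SQP step.* Seek Kuhn–Tucker points of least norm, $d^0$ for $\mathrm{QP}(0)$ and $d$ for $\mathrm{QP}(|d^0|^{3/2})$. Accept $d$ if both exist and

$$\langle\nabla f(x),d\rangle+|d|^2+|d^0|^2\le0,\qquad g_j[x](x+d)+\tfrac12|d|^2<0\quad\forall j. \tag{5.1}$$

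*Step 2. First order step.* If no step was accepted, let $d$ minimize $\langle\nabla f(x),d\rangle+|d|^2$ subject to

$$g_j[x](x+d)+\tfrac12|d|^2\le-\frac{\sigma_k}{1+\sigma_k}\quad\forall j.$$

*Step 3. Update.* Set $x_{k+1}=x+d$.

**THEOREM 5.2.** *Under* H3, *Algorithm* B *is improving, and its accumulation points are Kuhn–Tucker points. Suppose that one of them, $x^*$, has at least one active constraint and satisfies the second order sufficient condition with strict complementarity. Then $x_k\to x^*$ and $|x_{k+1}-x^*|=o(|x_k-x^*|)$.*

*Proof.* Both kinds of step preserve strict feasibility and decrease $f$ by at least $|d|^2/2$. An SQP step decreases it by a further $|d^0|^2$. If there is an accumulation point $\bar x$, these decreases tend to zero.

Consider a subsequence converging to $\bar x$. If it contains infinitely many SQP steps, then $d^0\to0$ along them. Linear independence allows us to pass to the limit in the optimality conditions for $\mathrm{QP}(0)$, so $\bar x$ is a Kuhn–Tucker point.

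Otherwise, suppose that $\bar x$ is not a Kuhn–Tucker point. There is then a direction of strict descent for $f$ and all constraints active at $\bar x$. A fixed small multiple of it is feasible in Step 2 for all $x$ near $\bar x$. This gives a decrease bounded away from zero, a contradiction.

The Kuhn–Tucker point $x^*$ is isolated and $|x_{k+1}-x_k|\to0$. As in [13, Prop. 4.1], the whole sequence converges to $x^*$. Put $e_k=|x_k-x^*|$ and $\Delta_k=f(x_k)-f(x^*)$. Let $\mathcal A$ be the active set at $x^*$, and define $\chi$ and $\lambda>0$ as in §3.

By [14, Thm. 2.1], for $(x,b)$ near $(x^*,0)$ the program $\mathrm{QP}(b)$ has a unique Kuhn–Tucker point near zero, and its active set is $\mathcal A$. This point and its multipliers solve a linear system whose matrix has a bounded inverse. The vector $x^*-x_k$, with the optimal multipliers, solves that system up to $o(e_k)+O(b)$. Hence both vectors computed in Step 1 equal $x^*-x_k+o(e_k)$.

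The second test in (5.1) therefore holds for large $k$. Also $g_j(x_k+d)=-|d^0|^{3/2}+O(e_k^2)$ for $j\in\mathcal A$, and $f+\chi$ is stationary at $x^*$. Thus

$$f(x_k+d)-f(x^*)=(\lambda+o(1))e_k^{3/2}.$$

It follows that, for large $k$, the SQP step is accepted whenever

$$\Delta_k\ge2\lambda e_k^{3/2}. \tag{5.2}$$

After an accepted step, $e_{k+1}=o(e_k)$ and $\Delta_{k+1}=(\lambda+o(1))e_k^{3/2}$. So (5.2) holds at the next iteration. It now suffices to show that SQP steps are accepted infinitely often.

Suppose instead that Step 2 is used for all large $k$. Then (5.2) fails for all large $k$. Also $1/\sigma_{k+1}\le1+1/\sigma_k$, so $\sigma_k\ge c/k$. By the second order condition, $f+\chi+C\sum_{j\in\mathcal A}g_j^2$ has a local minimum at $x^*$ for large $C$. With strict complementarity, this gives

$$\Delta_k\ge\lambda\sigma_k/2\ge c'/k. \tag{5.3}$$

The subproblem in Step 2 is convex, and $d=0$ is strictly feasible for it. Its multipliers $\nu_j$ satisfy

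$$\nabla f(x_k)+2d+\sum_j\nu_j\big(\nabla g_j(x_k)+d\big)=0.$$

For large $k$ they vanish outside $\mathcal A$, and by linear independence they converge to the multipliers at $x^*$. So every constraint in $\mathcal A$ is active in the subproblem.

The equations $\nabla f+\sum_{j\in\mathcal A}\nu_j\nabla g_j=0$ and $g_j=0$, $j\in\mathcal A$, thus hold at $x_k$ up to $O(|d|+\sigma_k)$. Their Jacobian at the solution is nonsingular, so $e_k=O(|d|+\sigma_k)$. Since $\sigma_k=O(\Delta_k)=O(e_k^{3/2})$, we have $e_k=O(|d|)$. Hence

$$\Delta_k-\Delta_{k+1}\ge c\,e_k^2\ge c'\Delta_k^{4/3}.$$

This implies $\Delta_k=O(k^{-3})$, which contradicts (5.3). □

## 6. Implementation and limitations

Each iteration of Algorithm A makes one evaluation and solves one convex subproblem. The first subproblem is a projection onto an intersection of balls. The second is a projection onto a polyhedron intersected with two balls. The parameters were chosen to keep the proofs short and are far too conservative for practical use. No numerical experiments were performed.

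Theorem 4.3 gives the exact order in $\varepsilon$, $\mu$ and $\gamma$ for deterministic methods with exact evaluations in unrestricted dimension. It does not determine the best dependence on $\beta$, the complexity in a fixed dimension, or the complexity of randomized methods.
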